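# Deterministic Policy Gradient: Which Actors Admit a Fixed Compatible Critic?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compatible critic of the deterministic policy gradient (DPG) method has features that move with the policy. The analysis of Xiong et al. [2022] instead uses fixed features, one per actor parameter, and proves convergence up to a system error. We ask for which actors such features can give the exact gradient in every environment, when the critic weights are fitted exactly. For the update in that analysis, we show that the system error can be removed if and only if the actor is generalized linear with a link that induces a Hessian metric. For the chain-rule update, we show that exactness forces the features of an irreducible actor to generate a Lie group. For scalar actions and actors analytic in the state, exactly two families remain: generalized linear actors and an exceptional three-parameter family of Möbius actors. We also prove a stability theorem. It implies that one-hidden-layer tanh actors have a positive worst-case gradient bias that no choice of these features, however expressive, can drive to zero.

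## 1 INTRODUCTION

The deterministic policy gradient (DPG) method [Silver et al., 2014] and its deep variant DDPG [Lillicrap et al., 2016] are standard tools for reinforcement learning with continuous actions. Both improve an actor by following the action gradient of a learned critic. The resulting direction is the true policy gradient when the critic is *compatible* with the actor.

The compatible features of Silver et al. [2014] are rebuilt at each policy. Finite-sample analyses usually keep the features **fixed**. In particular, Xiong et al. [2022] pair an actor having $d$ parameters with a fixed feature map $\phi(s,a)\in\mathbb R^d$, and use the critic weights in place of the compatible weights. Their bounds contain a system error $\kappa$, which they expect to shrink when the approximation class is expressive.

Whether it can shrink is not obvious, for two reasons. (a) A fixed critic is evaluated at the actor's own action, so its gradient features do move with the policy, in a nonlinear way that the designer controls. (b) Two policies that choose the same action at a state receive the same features there, even if their Jacobians differ.

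*The aim of this paper is to determine which deterministic actors admit a fixed compatible critic, and what happens for the others.*

### 1.1 MAIN CONTRIBUTION

For the update of Xiong et al. [2022], we characterize the actors whose system error can vanish, in every action dimension (Theorem 1). We also give a lower bound valid for all features, in terms of the variance of the actor's Jacobian given its action (Theorem 2).

For the chain-rule update used in DDPG, we show under an irreducibility condition that the action gradients of compatible features span a Lie algebra, and we determine its form (Theorem 3). For scalar actions and sufficiently rich states, we classify the actors completely (Theorem 4). We then show that arbitrarily accurate critics exist only if exact ones exist locally (Theorem 5).

These results have three concrete consequences.

(a) The actor $\tanh(\theta^Tx(s))$ has the exact fixed features $x(s)(a-a^3/3)$.

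(b) The actor $\theta_1+\arctan(e^{\theta_2}s+\theta_3)$ is not generalized linear in any coordinates. It still has the compatible features $(a,\sin2a,\cos2a)$, which do not involve the state.

(c) For a one-hidden-layer tanh network, the worst-case bias of $d$ fixed features is bounded away from zero on every open set of parameters.

The main technical observation is that compatibility makes the critic's gradient flows symmetries of the policy class. The Fisher information of the deterministic policy then becomes a *cyclic* inner product on their Lie algebra.

### 1.2 RELATED WORK

**Compatible critics:** Compatibility goes back to Sutton et al. [2000] and Konda and Tsitsiklis [2000]. Log-linear stochastic policies can use fixed features, up to a baseline [Agarwal et al., 2021]. For general stochastic policies, analyses with fixed features retain an approximation error [Olshevsky and Gharesifard, 2022], which Wang et al. [2024] remove by letting the features move. These works give sufficient conditions and upper bounds. We know of no earlier classification, or lower bound uniform over features, for deterministic actors. Our question is analogous to the one answered for sufficient statistics by the Darmois–Koopman–Pitman theorem [Koopman, 1936].

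**Gradient flows and symmetry:** Li et al. [2022] obtain a convex potential from commuting gradient flows, and the same idea gives the potential in Theorem 1. The level sets of an actor form a web on parameter space [Akivis and Goldberg, 2000], and our bound on its symmetries parallels that of Cartan [1908] for planar webs. We use the classifications of codimension-one subalgebras [Tits, 1959, Hofmann, 1965] and of cyclic metric Lie algebras [Gadea et al., 2015, Abid et al., 2025]. Our compactness argument adapts the proof of Korn's inequality in Duvaut and Lions [1976].

## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

We consider discounted Markov decision processes (MDPs) with a compact metric state space $\mathcal S$ and actions in $\mathbb R^m$. The actor $\mu_\theta(s)$ has its parameter in a convex open set $\Theta\subseteq\mathbb R^d$. We write $\mu_s$ for the map $\theta\mapsto\mu_\theta(s)$, and $\psi_\theta(s)=\nabla_\theta\mu_\theta(s)\in\mathbb R^{d\times m}$. We scale the objective so that the visitation measure $\nu_\theta$ has mass one. The DPG theorem then reads

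$$\nabla J(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta q],\qquad q(s)=\nabla_aQ^{\mu_\theta}(s,a)|_{a=\mu_\theta(s)}.$$

Fix a probability measure $\nu$ with full support on $\mathcal S$. Smooth means $C^\infty$.

**Assumption 1.** *The actor is smooth in $\theta$, and it and all its $\theta$-derivatives are jointly continuous in $(\theta,s)$. The Fisher information $\Psi_\theta=\mathbb E_\nu[\psi_\theta\psi_\theta^T]$ is nonsingular for all $\theta\in\Theta$.*

### 2.2 FIXED CRITICS

A *fixed critic* is $Q^w(s,a)=\phi(s,a)^Tw$ with $w\in\mathbb R^d$. We require only that $\phi(s,\cdot)$ be smooth on an open set containing $\mu_s(\Theta)$, and that

$$\chi_\theta(s):=D_a\phi(s,\mu_\theta(s))\in\mathbb R^{d\times m}$$

be jointly continuous. Adding a baseline that depends only on the state changes nothing below.

We fit the critic exactly, as the compatibility theorem prescribes. Thus $w_\theta^\phi$ is the least-norm minimizer of $\mathbb E_{\nu_\theta}\|\chi_\theta^Tw-q\|^2$. Replacing $\chi_\theta$ by $\psi_\theta$ gives the compatible weights $w^*_{\xi_\theta}$. We study two actor updates:

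$$h^{\rm F}=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^T]\,w_\theta^\phi,\qquad h^{\rm C}=\mathbb E_{\nu_\theta}[\psi_\theta\chi_\theta^T]\,w_\theta^\phi .$$

The *Fisher update* $h^{\rm F}$ is the actor step of Xiong et al. [2022]. The *chain-rule update* $h^{\rm C}$ differentiates the critic through the actor.

Given $\theta$, every continuous function $q$ arises from an MDP with bounded rewards that are smooth in the action. Take initial distribution $\nu$ and

$$P(\cdot|s,a)=\nu,\qquad r(s,a)=\tfrac12+\tfrac12\sin\big(2q(s)^T(a-\mu_\theta(s))\big).\tag{1}$$

Define $T_\theta,C_\theta:\mathbb R^d\to L^2(\nu;\mathbb R^m)$ by $T_\theta v=\psi_\theta^Tv$ and $C_\theta w=\chi_\theta^Tw$. With $^+$ denoting the pseudoinverse, the *system error* and the *gradient bias* are the operator norms

$$\kappa_\theta(\phi)=\|C_\theta^+-T_\theta^+\|,\qquad \varepsilon_\theta(\phi)=\|(I-C_\theta C_\theta^+)T_\theta\|.$$

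They are the largest values of $\|w^\phi_\theta-w^*_{\xi_\theta}\|$ and $\|h^{\rm C}-\nabla J(\theta)\|$ over the MDPs (1) with $\|q\|_{L^2(\nu)}\le1$. We call $\phi$ *compatible* if $\varepsilon_\theta(\phi)=0$ for all $\theta\in\Theta$.

**Lemma 1.** *Suppose Assumption 1 holds.*

1. *$\kappa_\theta(\phi)=0$ if and only if $\chi_\theta=\psi_\theta$. In that case $h^{\rm F}=\nabla J(\theta)$ in every MDP with $q\in L^2(\nu_\theta)$.*
2. *$\varepsilon_\theta(\phi)=0$ if and only if $\chi_\theta=M(\theta)\psi_\theta$ for an invertible matrix $M(\theta)$. In that case $h^{\rm C}=\nabla J(\theta)$ in every such MDP.*
3. *Some MDP (1) with $\|q\|_{L^2(\nu)}\le1$ has $h^{\rm F}=h^{\rm C}=0$ at $\theta$, while $\|\nabla J(\theta)\|=\varepsilon_\theta(\phi)$.*

A compatible critic therefore makes the chain-rule update exact gradient ascent. With any other critic, both updates have a nonstationary fixed point in some MDP.

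**Remark 1.** Xiong et al. [2022] define the system error through the temporal difference (TD) fixed point. On-policy TD without exploration sees only the reward $1/2$ in (1), so it cannot distinguish $q$ from $-q$. Its worst-case error is thus at least $\|T_\theta^+\|$ for all features. Exact fitting removes this obstruction and isolates the role of the features.

## 3 FISHER UPDATE

We first determine when the system error can vanish. Proofs for this section are in Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds with $\Theta=\mathbb R^d$. Some fixed critic has $\kappa_\theta(\phi)=0$ for all $\theta$ if and only if, for every state,*

$$\mu_\theta(s)=g_s(B_s\theta),\qquad Dg_s^TDg_s=\nabla^2\Phi_s,\tag{2}$$

*where $B_s\in\mathbb R^{k_s\times d}$ has rank $k_s\ge0$, $g_s:\mathbb R^{k_s}\to\mathbb R^m$ is a smooth embedding, and $\Phi_s$ is a smooth real function.*

The Hessian condition holds for all scalar and coordinatewise links. It excludes radial squashing $g(t)=f(\|t\|)t/\|t\|$ in two or more dimensions. Indeed, averaging over rotations makes $\Phi$ a function of $\rho=\|t\|$. Then $\Phi''=f'^2$ and $\Phi'=f^2/\rho$, which give $(f'-f/\rho)^2=0$. So $f$ must be linear.

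**Theorem 2.** *Suppose Assumption 1 holds and $\|\Psi_\theta\|\le L^2$ on $\Theta$. Draw $\theta$ from any distribution on $\Theta$, independently of $s\sim\nu$, and set*

$$\mathcal V=\mathbb E\big\|\psi_\theta(s)-\mathbb E[\psi_\theta(s)\mid s,\mu_\theta(s)]\big\|_F^2 .$$

*Then every fixed critic satisfies $\sup_\theta\kappa_\theta(\phi)\ge\sqrt{\mathcal V/d}\,/(4L^2)$.*

The quantity $\mathcal V$ measures the part of the Jacobian that the action does not reveal. It does not depend on the features.

## 4 CHAIN-RULE UPDATE

The chain-rule update needs only the spans of $\chi_\theta$ and $\psi_\theta$ to agree. The unknown matrix $M(\theta)$ makes this case harder and admits new actors. Throughout this section, $d\ge2$.

### 4.1 TECHNICAL ASSUMPTIONS

Let $K_\theta(s)=\ker\psi_\theta(s)^T$. These are the parameter directions that leave the action at $s$ unchanged to first order.

**Assumption 2.** *For each $\theta$, the only matrices that map every $K_\theta(s)$ into itself are the multiples of the identity.*

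This irreducibility condition excludes, for example, tabular actors. For the scalar classification we use a stronger condition.

**Assumption 3.** *We have $m=1$, and for each $\theta$ the set $\{\psi_\theta(s):s\in\mathcal S\}$ lies in no finite union of proper subspaces.*

Assumption 3 implies Assumption 2: if $N$ preserves $K_\theta(s)$, then $\psi_\theta(s)$ lies in one of the finitely many eigenspaces of $N^T$.

Assumption 3 follows from Assumption 1 when $\mathcal S$ is the closure of a connected open subset of $\mathbb R^n$ on which $\psi_\theta(\cdot)$ is analytic. If a product $\prod_iv_i^T\psi_\theta(s)$ with all $v_i\ne0$ vanished identically, so would one factor, and $\Psi_\theta$ would be singular.

### 4.2 CLASSIFICATION RESULT

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\phi$ is compatible. Then there is a $d$-dimensional Lie algebra $\mathfrak g$, with structure constants $c_{ij}^k$, such that the fields $X_k=\nabla_a\phi_k(s,\cdot)$ satisfy*

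$$[X_i,X_j]=\sum_kc_{ij}^kX_k\quad\text{on }\mu_s(\Theta),\text{ for every state }s.\tag{3}$$

*Moreover, $\mathfrak g$ is a direct sum of copies of $\mathfrak{sl}_2(\mathbb R)$ and a semidirect product of two abelian algebras, one acting on the other by real diagonal matrices. Any of these factors may be absent.*

In every action dimension, therefore, the group generated by the critic is locally built from translations, diagonal dilations and $SL_2(\mathbb R)$.

For scalar actions we can list the actors themselves. In the following definition, $x(s)\neq0$, each $g_s$ is a diffeomorphism between open intervals, and states where $\mu_s$ is constant are exempt.

**Definition 1.** An actor is *generalized linear* if there is a local diffeomorphism $z:\Theta\to\mathbb R^d$ with

$$\mu_\theta(s)=g_s\big(x(s)^Tz(\theta)\big).$$

It is *Möbius* if $d=3$ and there is a local diffeomorphism $Z:\Theta\to SL_2(\mathbb R)$ with

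$$\mu_\theta(s)=g_s\big(\arg(Z(\theta)x(s))\big),\qquad x(s)\in\mathbb R^2,$$

where $\arg$ is a branch of the polar angle that is continuous in $\theta$.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold. The actor admits a compatible fixed critic if and only if it is generalized linear or Möbius. No such actor is both.*

For a Möbius example, take $\mathcal S=[-1,1]$ and

$$\mu_\theta(s)=\theta_1+\arctan(e^{\theta_2}s+\theta_3).\tag{4}$$

Here $x(s)=(1,s)$, and $Z(\theta)$ is a rotation times a triangular matrix. With $t=\mu_\theta(s)-\theta_1$, we have $\psi_\theta=(1,\ \sin t\cos t-\theta_3\cos^2t,\ \cos^2t)$. These entries have the same span as $1,\cos2\mu_\theta,\sin2\mu_\theta$. Hence $\phi=(a,\sin2a,\cos2a)$ is compatible.

### 4.3 STABILITY RESULT

Theorem 4 leaves open whether increasingly irregular features could drive the bias of other actors to zero. The next theorem addresses this with no uniform bound on the smoothness or conditioning of the features.

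**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\psi_\theta(s)$ always has rank $m$. If $\inf_\phi\sup_{\theta\in\Theta}\varepsilon_\theta(\phi)=0$, then every nonempty open subset of $\Theta$ contains a ball on which the actor admits a compatible fixed critic.*

The rank condition holds whenever the actor has a trainable output bias. Under Assumption 3, the actor is then generalized linear or Möbius on each such ball. We apply Theorem 5 to the networks

$$\mu_\theta(s)=c_0+\sum_{i=1}^pc_i\tanh(u_i^Ts+b_i),\qquad s\in[-1,1]^n,\quad p\ge1.\tag{5}$$

Call $\theta$ *regular* if $c_i\ne0$ and $u_i\ne0$ for $i\ge1$, and the hyperplanes $\{u_i^Ts+b_i=0\}$ are distinct.

**Corollary 1.**

1. *For the network (5), $\inf_\phi\sup_{\theta\in U}\varepsilon_\theta(\phi)>0$ on every nonempty open parameter set $U$.*
2. *The same holds for $\mu_\theta(s)=\theta_1+\theta_2s_1+s_2\sin\theta_2$ on $[-1,1]^2$.*
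3. *If $n,p\ge2$, then no finite number of fixed features gives (5) zero bias at all regular parameters.*

The actor in part 2 has bounded derivatives and $\Psi_\theta\succeq I/3$ for uniform $\nu$. The obstruction thus occurs even under the uniform actor assumptions of Xiong et al. [2022]. The proof of part 1 also covers frozen nonzero output weights, so replacing $\arctan$ by $\tanh$ in (4) destroys compatibility.

### 4.4 PROOF SKETCH OF THEOREM 4

The full proof is in Appendices C and D.

**Step I: Obtaining a Lie algebra.** The rows of $M(\theta)$ are vector fields on $\Theta$ that preserve the level sets of every $\mu_s$ as a family. The space of all such fields has dimension at most $d+1$, and this forces the span of the rows to be closed under brackets.

**Step II: Identifying the algebra.** Each state with nonzero Jacobian supplies a subalgebra of codimension one. Only three types of Lie algebra have enough of these to satisfy Assumption 3.

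**Step III: Recovering the actor.** Two types integrate to generalized linear actors. The third is $\mathfrak{sl}_2(\mathbb R)$ and integrates to Möbius actors.

## 5 CONCLUSION

We have shown that the error of a fixed linear critic in DPG is governed by the symmetries of the actor. For scalar actions and rich state spaces, only generalized linear and Möbius actors admit exact critics.

Our results concern exactly fitted critics and, except for Corollary 1(3), critics with $d$ features. For vector actions, Theorem 3 is a necessary condition only. The constants in Corollary 1 come from compactness and are not explicit. It remains open how fast the best bias decreases when more than $d$ features are allowed.

# Supplementary Materials

For a vector field $Y$ on $\Theta$, we write $Y\mu_s=\psi_\theta(s)^TY(\theta)$. We drop the subscript $\theta$ when it is clear.

## A PROOF OF LEMMA 1

Continuous functions that agree in $L^2(\nu)$ agree at every state. Pseudoinversion is an involution, so $\kappa_\theta=0$ exactly when $C=T$. Also, $\varepsilon_\theta=0$ exactly when $\operatorname{range}T\subseteq\operatorname{range}C$. Since $T$ has rank $d$, this means $\chi=M\psi$ with $M$ invertible.

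In any MDP, the normal equations are $\mathbb E_{\nu_\theta}[\chi(q-\chi^Tw^\phi)]=0$. Multiplying by $M^{-1}$ gives $h^{\rm C}=\nabla J$. If $M=I$, then $h^{\rm F}=h^{\rm C}$.

For part 3, take $q=0$ if $\varepsilon_\theta=0$. Otherwise let $v$ be a top unit right singular vector of $(I-CC^+)T$, and put $q=(I-CC^+)Tv/\varepsilon_\theta$. This function is continuous and has norm one. It satisfies $w^\phi=C^+q=0$ and $\nabla J=T^*q=\varepsilon_\theta v$. □

## B PROOF OF THEOREM 1 AND THEOREM 2

### B.1 PROOF OF THEOREM 1

Suppose $\chi=\psi$ and fix $s$. For all $\theta,u\in\mathbb R^d$, the curve $t\mapsto\mu_s(\theta+tu)$ solves $\dot a=D_a\phi(s,a)^Tu$.

If $\psi_{\theta_0}(s)^Tv=0$, uniqueness of solutions gives $\mu_s(\theta_0+tv)=\mu_s(\theta_0)$. A second use of uniqueness gives $\mu_s(\theta_0+tv+u)=\mu_s(\theta_0+u)$ for all $u$. Hence $\ker\psi_\theta(s)^T$ does not depend on $\theta$.

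Let the rows of $B$ be an orthonormal basis of the orthogonal complement of this kernel. Then $\mu_s(\theta)=g(B\theta)$ for an immersion $g$, and $\psi=B^TDg^T$. The map $\eta(t)=B\phi(s,g(t))$ has derivative

$$D\eta=B\psi\,Dg=Dg^TDg\succ0 .$$

So $\eta=\nabla\Phi$ for a strictly convex $\Phi$, and $\eta$ is a diffeomorphism onto an open set. On its image, $g$ has the continuous inverse $a\mapsto\eta^{-1}(B\phi(s,a))$. It is therefore an embedding.

Conversely, assume (2). Let $\pi$ be the projection of a normal tubular neighborhood onto the image of $g$, and put $\phi(s,a)=B^T\nabla\Phi(g^{-1}(\pi(a)))$. On that image, $D(g^{-1}\circ\pi)=(Dg^TDg)^{-1}Dg^T$. Thus $\chi=B^TDg^T=\psi$, which is jointly continuous. □

### B.2 PROOF OF THEOREM 2

Let $\Pi=CC^+$. We have $T^+T=I$, $(T^+)^*\Psi=T$ and $(I-\Pi)(C^+)^*=0$. As in Wedin [1973], these give

$$C-T=C(T^+-C^+)T-(I-\Pi)(T^+-C^+)^*\Psi .$$

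Hence $e=\|C-T\|$ satisfies $e\le(L+e)L\kappa+L^2\kappa$, where $\kappa=\sup_\theta\kappa_\theta$.

If $\kappa\le1/(2L)$, then $e\le4L^2\kappa$ for every $\theta$. Since $\chi_\theta(s)$ is a function of $(s,\mu_\theta(s))$,

$$\mathcal V\le\mathbb E\|\chi_\theta(s)-\psi_\theta(s)\|_F^2\le d\,(4L^2\kappa)^2 .$$

If $\kappa>1/(2L)$, the claim follows from $\mathcal V\le\mathbb E\operatorname{tr}\Psi_\theta\le dL^2$. □

## C PROOF OF THEOREM 3

By Lemma 1, $\chi=M\psi$. Near any parameter, the matrices $\psi_\theta(s)$ at finitely many fixed states jointly have rank $d$, so $M$ is smooth. Its rows form a frame $E_1,\dots,E_d$ on $\Theta$, with

$$E_k\mu_s=X_k(\mu_s).\tag{6}$$

Let $\omega_1,\dots,\omega_d$ be the dual one-forms.

Let $\mathfrak G$ consist of the smooth fields $Y$ such that, for every $s$, $Y\mu_s=X(\mu_s)$ for some smooth field $X$ defined near $\mu_s(\Theta)$. Brackets of $\mu_s$-related fields are $\mu_s$-related. So $\mathfrak G$ is a Lie algebra, and it contains each $E_k$.

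**Step I: Bounding the dimension.** Let $Y=\sum_ky_kE_k\in\mathfrak G$ and $v\in K_\theta(s)$. Both $Y\mu_s$ and $E_k\mu_s$ have zero derivative along $v$. Therefore $\sum_kdy_k(v)\,E_k\mu_s=0$, so the map $v\mapsto\sum_kdy_k(v)E_k$ preserves every $K_\theta(s)$. By Assumption 2,

$$dy_k=\lambda\,\omega_k\qquad(k=1,\dots,d)$$

for one smooth function $\lambda$.

Exterior differentiation gives $d\lambda\wedge\omega_k+\lambda\,d\omega_k=0$. Evaluating on $(E_i,E_k)$ with $k\ne i$ gives $E_i\lambda=-\lambda\,d\omega_k(E_i,E_k)$. Thus $(y,\lambda)$ solves a homogeneous linear ODE along every path, and its value at one point determines it. Hence $\dim\mathfrak G\le d+1$.

**Step II: Closure under brackets.** Let $\mathfrak g=\operatorname{span}_{\mathbb R}\{E_k\}$. If $\dim\mathfrak G=d$, then $\mathfrak g=\mathfrak G$ is a Lie algebra.

Otherwise, fix $\theta_0$ and choose $Y_0\in\mathfrak G$ with $y(\theta_0)=0$ and $\lambda(\theta_0)=1$. It spans the fields of $\mathfrak G$ that vanish at $\theta_0$, and $DY_0(\theta_0)=I$. Thus $[Y_0,Y](\theta_0)=-Y(\theta_0)$, so $\operatorname{ad}Y_0+I$ has image $\mathbb RY_0$.

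It follows that $\mathfrak G=\mathbb RY_0\oplus W$, where $\operatorname{ad}Y_0=-I$ on $W$. By the Jacobi identity, $[W,W]$ lies in the $(-2)$-eigenspace of $\operatorname{ad}Y_0$, which is zero. For $w,w'\in W$ we obtain

$$[\alpha Y_0+w,\ \alpha'Y_0+w']=\alpha'(\alpha Y_0+w)-\alpha(\alpha'Y_0+w').$$

Every subspace of $\mathfrak G$ is then a subalgebra, including $\mathfrak g$. In both cases, (6) gives (3).

**Step III: The Fisher information is cyclic.** Fix $\theta_0$, and give $\mathfrak g$ the inner product $\langle Y,Y'\rangle=Y(\theta_0)^T\Psi_{\theta_0}Y'(\theta_0)$. Since $X_k=\nabla_a\phi_k$,

$$[X_i,X_j]^TX_k=\nabla_a^2\phi_j(X_i,X_k)-\nabla_a^2\phi_i(X_j,X_k).$$

The sum over cyclic permutations of $(i,j,k)$ vanishes because Hessians are symmetric. Averaging over $\nu$ at $a=\mu_{\theta_0}(s)$ gives

$$\langle[E_i,E_j],E_k\rangle+\langle[E_j,E_k],E_i\rangle+\langle[E_k,E_i],E_j\rangle=0 .$$

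Abid et al. [2025], building on Gadea et al. [2015], prove that every finite-dimensional real Lie algebra with a positive definite inner product satisfying this identity has the form stated in Theorem 3. □

## D PROOF OF THEOREM 4

### D.1 SUPPORTING LEMMAS

**Lemma 2** (Lie; Tits [1959], Hofmann [1965]). *Let $\mathfrak h$ be a codimension-one subalgebra of a finite-dimensional real Lie algebra $\mathfrak g$. Let $\mathfrak n$ be the largest ideal of $\mathfrak g$ contained in $\mathfrak h$. Then $\mathfrak g/\mathfrak n$ is $\mathbb R$, the two-dimensional nonabelian algebra, or $\mathfrak{sl}_2(\mathbb R)$.*

**Lemma 3.** *Let $\Gamma\subset\mathfrak g^*$ be a set of nonzero linear forms whose kernels are subalgebras. Suppose $\Gamma$ lies in no finite union of proper subspaces. Then either $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$, or there is $\beta\in\mathfrak g^*$ with $[u,v]=\beta(u)v-\beta(v)u$ for all $u,v$.*

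*Proof.* Apply Lemma 2 to the kernel of $X\in\Gamma$. In the first two cases, $X$ belongs to a subspace

$$V_\beta=\{X: X([u,v])=\beta(u)X(v)-\beta(v)X(u)\ \text{ for all }u,v\}.$$

Here $\beta$ is either zero or the character by which $\mathfrak g$ acts on the one-dimensional derived algebra of $\mathfrak g/\mathfrak n$. In the third case, $X\in\mathfrak n^\perp$, and $\mathfrak n$ is the kernel of the action of $\mathfrak g$ on the simple module $\mathfrak g/\mathfrak n$.

By the Jordan–Hölder theorem for the adjoint representation, only finitely many $\beta$ arise in the first two cases, and only finitely many $\mathfrak n$ in the third. So one of these subspaces $V_\beta$ or $\mathfrak n^\perp$ is all of $\mathfrak g^*$. □

We also need some elementary facts about $\mathfrak{sl}_2(\mathbb R)$. For $S=\begin{pmatrix}n_1&n_2\\n_3&-n_1\end{pmatrix}$, the angle $\alpha$ of a nonzero solution of $\dot v=Sv$ has velocity

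$$f_S(\alpha)=n_3\cos^2\alpha-2n_1\sin\alpha\cos\alpha-n_2\sin^2\alpha .$$

These functions span $\{1,\cos2\alpha,\sin2\alpha\}$, and direct calculation gives

$$f_Sf_{\tilde S}'-f_{\tilde S}f_S'=-f_{[S,\tilde S]}.\tag{7}$$

The two-dimensional subalgebras are the stabilizers of lines, that is, the sets $\{S:f_S(\alpha)=0\}$.

### D.2 NECESSITY

We keep the notation of Appendix C. Fix $s$ and write $X=(X_1,\dots,X_d)$, so that $d\mu_s=\sum_kX_k(\mu_s)\omega_k$.

If $X$ vanishes at a reachable action, ODE uniqueness along paths shows that $\mu_s$ is constant. We discard these states. For the others, $\mu_s(\Theta)$ is an open interval on which $X\ne0$, and (3) reads

$$X_iX_j'-X_jX_i'=\sum_kc_{ij}^kX_k.\tag{8}$$

View $X(a)$ as a linear form on $\mathfrak g$. By (8), its kernel is a subalgebra. At a fixed $\theta$, these forms are the vectors $M(\theta)\psi_\theta(s)$. Assumption 3 and Lemma 3 leave three cases.

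**Case 1: $\beta=0$.** The forms $\omega_k$ are closed, so $\omega_k=dz_k$ for a local diffeomorphism $z$. By (8), $X'=\rho X$ for a smooth function $\rho$ of the action. Write $d\mu_s=\zeta^Tdz$. Then $\zeta=X(\mu_s)$, so

$$d\zeta=\rho(\mu_s)\,\zeta\,d\mu_s.\tag{9}$$

Choose $R$ with $R'=\rho$. By (9), $e^{-R(\mu_s)}\zeta$ is a constant vector $x(s)\ne0$. A suitable antiderivative $G$ of $e^{-R}$ then satisfies $G(\mu_s)=x(s)^Tz$. Taking $g_s=G^{-1}$ shows that the actor is generalized linear.

**Case 2: $\beta\ne0$.** After a constant change of basis, $\beta(E_1)=1$ and $\beta(E_k)=0$ for $k\ge2$. Then $d\omega_1=0$ and $d\omega_k=-\omega_1\wedge\omega_k$. So we can write $\omega_1=df$, and $e^f\omega_k=dy_k$ for $k\ge2$.

Put $z_1=e^{-f}$ and $z_k=e^{-f}y_k$. Then $E_1z=-z$ and $E_kz=e_k$ for $k\ge2$, so $z$ is a local diffeomorphism. Write $d\mu_s=\zeta^Tdz$ again. Now $X_1=-\zeta^Tz$, and $X_k=\zeta_k$ for $k\ge2$.

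Equation (8) says that $X\wedge(X'+e_1)=0$, so $X'=\rho X-e_1$. This gives components $k\ge2$ of (9). Computing $d(\zeta^Tz)$ in two ways gives

$$d\mu_s+z^Td\zeta=-X_1'\,d\mu_s=(1+\rho\,\zeta^Tz)\,d\mu_s .$$

Thus $z^T(d\zeta-\rho\zeta\,d\mu_s)=0$. Since $z_1\ne0$, the first component of (9) also holds. We conclude as in Case 1.

**Case 3: $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$.** Choose a basis $S_k$ of $\mathfrak{sl}_2(\mathbb R)$ with $[S_i,S_j]=-\sum_kc_{ij}^kS_k$. This is the integrability condition for the linear system $E_kZ=S_kZ$. Since $\Theta$ is simply connected, the system has a solution $Z:\Theta\to SL_2(\mathbb R)$, and $Z$ is a local diffeomorphism.

The kernel of $X(a)$ corresponds to the stabilizer of a line. Hence $X_k(a)=\tau(a)f_{S_k}(G(a))$ with $\tau(a)\ne0$. We can choose $\tau$ and $G$ smooth on the interval $\mu_s(\Theta)$, because $(\tau,\alpha)\mapsto\tau(1,\cos2\alpha,\sin2\alpha)$ is a smooth covering of a cone without its vertex.

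Substituting into (8) and using (7) gives

$$(\tau^2G'-\tau)\sum_kc_{ij}^kf_{S_k}(G)=0 .$$

Brackets span $\mathfrak{sl}_2(\mathbb R)$, so these sums cannot all vanish. Therefore $\tau G'=1$. It follows that $\alpha=G(\mu_s)$ satisfies $E_k\alpha=f_{S_k}(\alpha)$.

The function $\arg(Zx)$ satisfies the same system. Choose $x=x(s)$ and the branch so that the two functions agree at one parameter. By uniqueness along paths they agree on $\Theta$. The actor is thus Möbius, with $g_s=G^{-1}$.

### D.3 SUFFICIENCY AND EXCLUSIVITY

For a generalized linear actor, take the frame $E_k=\partial/\partial z_k$. For a Möbius actor, take the frame defined by $E_kZ=S_kZ$ for a basis $S_k$. In both cases $E_k\mu_s$ is a smooth function of $\mu_s$. Let $\phi_k(s,\cdot)$ be an antiderivative of that function, and let it be zero when $\mu_s$ is constant. Then $\chi=M\psi$ with $M$ smooth and invertible, so $\phi$ is a compatible fixed critic.

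The algebra $\mathfrak G$ depends only on the actor. In the generalized linear case it contains the $d+1$ independent fields $\partial/\partial z_k$ and $\sum_kz_k\partial/\partial z_k$. They span it by Appendix C, so it is solvable. In the Möbius case it contains $\mathfrak{sl}_2(\mathbb R)$, which is not solvable. □

## E PROOF OF THEOREM 5 AND COROLLARY 1

### E.1 SUPPORTING LEMMAS

We use two published results.

**Lemma 4** (Nečas; see Amrouche and Girault [1994]). *On a ball, for each integer $j$ there is a constant $c$ such that $\|f\|_{H^j}\le c(\|f\|_{H^{j-1}}+\|\nabla f\|_{H^{j-1}})$ for all $f\in H^j$.*

**Lemma 5** (Polyak [2001]). *Let $\Lambda$ map a ball in $\mathbb R^d$ to $\mathbb R^d$. Suppose its derivative is $\ell$-Lipschitz and has least singular value at least $\sigma>0$ at the center. Then $\Lambda$ maps each smaller concentric ball of radius less than $\sigma/(2\ell)$ onto a convex set.*

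Put $F_s=\psi_\theta(s)\psi_\theta(s)^T$. For a vector field $Y$, define in the sense of distributions

$$\mathcal D_sY=D(F_sY)-D(F_sY)^T .$$

On a ball, $\mathcal D_sY=0$ means that $F_sY$ is a gradient.

**Lemma 6.** *Suppose Assumptions 1 and 2 hold, and fix $\theta^*\in\Theta$. There are nonempty open sets $O_1,\dots,O_l\subseteq\mathcal S$ such that the following holds on every sufficiently small ball $U$ centered at $\theta^*$. For any states $s_i\in O_i$, the operator $\mathcal D=(\mathcal D_{s_i})_i$ satisfies*

$$\|Y\|_{L^2(U)}\le c\big(\|Y\|_{H^{-1}(U)}+\|\mathcal DY\|_{H^{-1}(U)}\big),\qquad Y\in L^2(U).\tag{10}$$

*Every $L^2$ solution of $\mathcal DY=0$ is smooth. If a nonzero solution vanishes at $\theta$, then $DY(\theta)$ is invertible.*

*Proof.* The first-order part of $\mathcal D_sY$ is $F_sN-N^TF_s$, where $N=DY$. If this matrix vanishes, then $N$ preserves $\ker F_s=K_\theta(s)$. By Assumption 2, it vanishes for all $s$ exactly when $N$ is a multiple of the identity.

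At $\theta^*$, finitely many states therefore make $N\mapsto(F_{s_i}N-N^TF_{s_i})_i$ injective on traceless matrices. Injectivity persists for nearby states and parameters, which defines the sets $O_i$ and the admissible balls.

Applying a smooth left inverse expresses the traceless part of $DY$ linearly in $\mathcal DY$ and $Y$, with coefficients smooth on $\bar U$. That part determines $\partial_jY^i$ and $\partial_iY^i-\partial_jY^j$ for $i\ne j$. Each second derivative of $Y$ is either a derivative of an off-diagonal entry or has the form

$$\partial_i^2Y^i=\partial_i(\partial_iY^i-\partial_jY^j)+\partial_j(\partial_iY^j),\qquad j\ne i.$$

Hence there are first-order linear operators $\mathcal A,\mathcal B$, with coefficients smooth on $\bar U$, such that

$$D^2Y=\mathcal A\,\mathcal DY+\mathcal BY.\tag{11}$$

Lemma 4 with $j=0$ and $j=-1$ gives $\|Y\|_{L^2}\le c(\|Y\|_{H^{-1}}+\|D^2Y\|_{H^{-2}})$. Together with (11), this proves (10).

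If $\mathcal DY=0$, then (11) improves $Y\in H^j_{\rm loc}$ to $Y\in H^{j+1}_{\rm loc}$, so $Y$ is smooth. Where $Y(\theta)=0$, the traceless part of $DY(\theta)$ vanishes, so $DY(\theta)=\lambda I$. Equation (11) is a linear ODE for $(Y,DY)$ along paths, so $\lambda=0$ forces $Y\equiv0$. □

### E.2 PROOF OF THEOREM 5

Inside the given open set, take a ball $U$ as in Lemma 6 with $\bar U\subset\Theta$. Let $\phi^n$ satisfy $\sup_\theta\varepsilon_\theta(\phi^n)\to0$.

**Step I: Converting features into vector fields.** The singular values of $T_\theta$ are bounded above and away from zero on $\bar U$. For large $n$, therefore, $C_\theta^n$ has rank $d$ throughout $\bar U$. The largest principal angle between its range and that of $T_\theta$ tends to zero uniformly. Define

$$Y_w^n(\theta)=T_\theta^+C_\theta^nw,\qquad e_w^n(\theta,\cdot)=C_\theta^nw-T_\theta Y_w^n(\theta).$$

The field $Y_w^n$ is continuous, and there are numbers $\delta_n\to0$ such that

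$$\|e_w^n(\theta,\cdot)\|_{L^2(\nu)}\le\delta_n\|Y_w^n(\theta)\|\qquad\text{for all }w\in\mathbb R^d,\ \theta\in\bar U.$$

In particular, $w\mapsto Y_w^n$ is injective. Choose $d$ weight vectors whose fields $Y_1^n,\dots,Y_d^n$ are orthonormal in $L^2(U)$. Their residuals satisfy

$$\int\|e_k^n(\cdot,s)\|_{L^2(U)}^2\,\nu(ds)\le\delta_n^2 .$$

Along a subsequence, $e_k^n(\cdot,s)\to0$ in $L^2(U)$ for all $k$ and $\nu$-almost every $s$. Call these states good. They are dense because $\nu$ has full support.

**Step II: Passing to the limit.** By the chain rule,

$$F_sY_w^n+\psi\,e_w^n=\nabla_\theta\big[w^T\phi^n(s,\mu_s)\big].$$

The right side has symmetric derivative. Hence $\mathcal D_sY_k^n\to0$ in $H^{-1}(U)$ for every good state.

Choose good states $s_i\in O_i$. The embedding $L^2(U)\subset H^{-1}(U)$ is compact, so along a further subsequence each $Y_k^n$ converges in $H^{-1}(U)$. Applying (10) to differences shows that it converges in $L^2(U)$.

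The limits $Y_k$ are orthonormal and satisfy $\mathcal D_sY_k=0$ for all good $s$. They are smooth by Lemma 6. By continuity in $s$, they satisfy this equation for every state.

**Step III: The limits form a frame somewhere.** Suppose the vectors $Y_k(\theta)$ are dependent at every $\theta\in U$. On an open subset where their rank is maximal, there is a smooth unit vector $w(\theta)$ with $\sum_kw_k(\theta)Y_k(\theta)=0$. Differentiating gives

$$\sum_kw_k\,DY_k=-\sum_kY_k\,\nabla w_k^T .$$

At a fixed $\theta$, apply Lemma 6 to the nonzero solution $\sum_kw_k(\theta)Y_k(\cdot)$. It shows that the left side is invertible. The right side has rank less than $d$, a contradiction. So the $Y_k$ form a frame near some $\theta_1\in U$.

**Step IV: Constructing an exact critic.** Let $\Pi_s$ be the orthogonal projection onto $K_{\theta_1}(s)$, and put $\Lambda_s(\theta)=(\mu_s(\theta),\Pi_s\theta)$. By the rank assumption and compactness of $\mathcal S$, Lemma 5 applies with constants independent of $s$.

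On one small ball $U'$ around $\theta_1$, every $\Lambda_s$ is therefore a diffeomorphism onto a convex set. Consequently, the level sets of every $\mu_s$ in $U'$ are connected.

On $U'$, write $F_sY_k=\nabla f_{k,s}$. This gradient is orthogonal to $K_\theta(s)$, so $f_{k,s}$ is constant on those level sets. Since $\mu_s$ is a submersion, $f_{k,s}=\phi_k(s,\mu_s)$ with $\phi_k(s,\cdot)$ smooth on the open set $\mu_s(U')$.

Differentiating gives $\psi\nabla_a\phi_k=\psi\psi^TY_k$. Since $\psi$ has rank $m$, we get $\nabla_a\phi_k=\psi^TY_k$. Thus $\chi=M\psi$, where $M$ has rows $Y_k^T$. This is jointly continuous, and $\phi$ is compatible on $U'$ by Lemma 1. □

### E.3 PROOF OF COROLLARY 1

**A necessary condition.** Consider a scalar actor with a trainable output bias and a compatible critic on a ball. Fix $\theta$ in the ball. Let $\mathcal T$ be the span of the entries $\psi_j$ of $\psi_\theta$, viewed as functions of $s$.

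Given $v\in\mathbb R^d$, choose a constant combination $Y$ of the fields in (6) with $Y(\theta)=v$. Differentiating $Y\mu_s=X(\mu_s)$ in the $j$-th parameter gives

$$\partial_v\psi_j+(\partial_jY)^T\psi=\ell\,\psi_j,\qquad \ell(s):=X'(\mu_s(\theta)).$$

For the output bias, $\psi_j=1$, and this equation shows that $\ell\in\mathcal T$. Hence

$$\text{for every }v\text{ there is }\ell\in\mathcal T\text{ such that }\partial_v\psi_j-\ell\psi_j\in\mathcal T\text{ for all }j.\tag{12}$$

**Part 1.** Regular parameters are open and dense, so we may shrink $U$ to a ball of them. Put $y_i=u_i^Ts+b_i$. The elements of $\mathcal T$ have the form

$$\alpha_0+\sum_i\alpha_i\tanh y_i+\sum_i\pi_i(s)\operatorname{sech}^2y_i,\qquad \pi_i\text{ affine}.\tag{13}$$

Identities between such analytic expressions extend to $\mathbb R^n$. Restrict them to a line that crosses the $p$ hyperplanes transversally at distinct points, and continue meromorphically in the line parameter. Each neuron has infinitely many poles, and the poles of different neurons have different real parts.

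If (13) vanishes identically, its double poles force each $\pi_i$ to vanish on the line. Its simple poles then force $\alpha_i=0$ for $i\ge1$, and so $\alpha_0=0$. Such lines cover a dense set. Thus the $\psi_j$ are independent, and Assumptions 1–3 hold on $U$.

By Theorem 5, it suffices to contradict (12) at every regular parameter. Let $v$ be the direction that scales $(u_1,b_1)$, and let $j$ index $b_1$. Then (12) gives

$$\operatorname{sech}^2y_1\,\big(2y_1\tanh y_1+\ell\big)\in\mathcal T .$$

Elements of $\mathcal T$ have poles of order at most two. So $2y_1\tanh y_1+\ell$ is holomorphic at every pole of the first neuron.

Write $\ell$ in the form (13). The double poles force $\pi_1=0$ on the line. The simple poles then require $2y_1+\alpha_1=0$ at infinitely many distinct values of $y_1$, which is impossible.

**Part 2.** Here $\psi=(1,\ s_1+s_2\cos\theta_2)$, so Assumptions 1–3 and the rank condition hold. With $v=e_2$ and $j=2$, condition (12) makes $s_2\sin\theta_2$ a function of $s_1+s_2\cos\theta_2$. This is false when $\sin\theta_2\ne0$, and every ball contains such a parameter. Theorem 5 gives the claim.

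**Part 3.** For any number of features, zero bias requires each $\psi_j$ to lie in the span of the entries of $\chi_\theta$.

Take $c_1=1$, $c_2=-1$, $y_1=s_1+t$ and $y_2=s_1+s_2+t$. Fix the other parameters so that $\theta$ is regular for all but finitely many $t$. On the slice $s_2=0$, the first two neurons cancel. There the action, and hence $\chi_\theta$, does not depend on $t$.

The functions $\partial\mu_\theta/\partial c_1=\tanh(s_1+t)$ on this slice would thus lie in one finite-dimensional space. They are linearly independent because their poles are disjoint, a contradiction. □
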